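# The Limits of Jackknife Bias Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the jackknife can reduce bias when its subsample sizes and coefficients are chosen freely. Consider estimating $f(\mu)$ from $n$ observations with mean $\mu\in\mathbb R^D$, where $f$ has Hölder smoothness $s>0$. Among jackknives with $r$ subsample sizes and coefficients of total magnitude $M$, the smallest worst case bias is of order
$$\Big[n\Big(1+\frac{\min\{r,\ln M,\ln n\}}{D}\Big)\Big]^{-s/2},$$
with constants depending only on $s$. In fixed dimension, one explicit set of coefficients therefore improves the known rate $n^{-s/2}$ to $(n\ln n)^{-s/2}$ for all such functions and distributions at once. No jackknife does better, even in the binomial model, and the gain disappears at $D\asymp\ln n$. The same coefficients apply to general asymptotically normal estimators and give minimax rate-optimal estimators of additive functionals. We also find the exact order of the worst case bias of the classical jackknives of fixed order. In particular, the delete-$d$ $r$-jackknife matches the jackknife with bounded coefficients if and only if $d\gtrsim n^{1-s/(2r-2)}$.

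## I. Introduction

There are two established ways to reduce the bias of a plug-in estimator. Resampling methods such as the jackknife [1], [2] recompute the estimator on subsamples and combine the results with fixed coefficients. They need no model and treat the target function as a black box. Approximation methods [3]–[8] replace the function by one that can be estimated without bias, usually a polynomial. They are tailored to the model and the function. In return they achieve *effective sample size enlargement*: in many nonsmooth problems they do with $n$ observations what the plug-in rule does with $n\ln n$.

The binomial model shows the gap. Let $m\hat p_m\sim\mathsf B(m,p)$ and let $f$ have smoothness $s$. A jackknife based on $n$ observations has expectation
$$\sum_{m=1}^nC_m\,\mathbb E_pf(\hat p_m),$$
a polynomial in $p$ of degree at most $n$. The traditional rule selects $r$ sizes $m$ and chooses the coefficients to cancel $m^{-1},\dots,m^{-(r-1)}$.

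Jiao and Han [9] analyzed this rule through the theory of linear combinations of Bernstein polynomials [10], [11]. For fixed $r$ and bounded coefficients they obtained the bias $O(n^{-\min\{r,s/2\}})$. For a Lipschitz function this is no improvement over the plug-in rule, whereas the best polynomial of degree $n$ has error $O(n^{-s})$. They also found that the large coefficients of the delete-1 jackknife can make the bias diverge. They asked whether bounded coefficients are necessary, and how many observations must be deleted. The rate $n^{-s/2}$ has since been extended to high-dimensional models, again with a fixed number of subsample sizes [12]; see [13] for a recent account.

These results leave open whether $n^{-s/2}$ is a limit of the jackknife itself or only of the traditional rule. We settle this by optimizing over all coefficients, in every dimension and at every smoothness.

*Notation:* We write $a\lesssim_sb$ if $a\le cb$ for a constant $c$ depending only on $s$, and $a\asymp_sb$ if both $a\lesssim_sb$ and $b\lesssim_sa$. The minimum of $a$ and $b$ is $a\wedge b$. The Euclidean norm is $|\cdot|$, multilinear forms carry the operator norm $\|\cdot\|$, and $T[x^j]=T[x,\dots,x]$. The Wasserstein distances are $W_1$ and $W_2$. Throughout, $s>0$ and $k=\lceil s\rceil$.

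**Definition 1 (Hölder class).** The class $\mathcal H^s$ consists of the functions $f:\mathbb R^D\to\mathbb R$ with $\|f^{(j)}(x)\|\le1$ for $0\le j<k$ and
$$\|f^{(k-1)}(x)-f^{(k-1)}(y)\|\le|x-y|^{s-k+1}.\tag{1}$$
The class $\mathcal G^s$ consists of the functions $g$ that satisfy (1) and have $g^{(j)}(0)=0$ for $0\le j<k$.

For $f\in\mathcal H^s$ and any $\theta$, we have
$$f(\theta+x)=\sum_{j<k}\frac{f^{(j)}(\theta)[x^j]}{j!}+g(x),\qquad g\in\mathcal G^s.\tag{2}$$
Every $g\in\mathcal G^s$ satisfies $\|g^{(j)}(x)\|\le|x|^{s-j}$ for $0\le j<k$.

**Definition 2 (Jackknife).** Let $X_1,\dots,X_n$ be i.i.d., and let $\hat\theta_m$ be an estimator of $\theta\in\mathbb R^D$ based on $m$ observations. Let $\mathbb U_m[f]$ be the average of $f(\hat\theta_m)$ over all subsamples of size $m$. The jackknife with coefficients $C\in\mathbb R^n$ is
$$\hat f_C=\sum_{m=1}^nC_m\mathbb U_m[f].$$
We write $\|C\|_0$ for the number of nonzero coefficients, and $\|C\|_1=\sum_m|C_m|$.

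The averaging affects only the variance. One subsample of each size gives the same bias with $\|C\|_0$ evaluations of $f$.

Unless stated otherwise, $\hat\theta_m$ is the sample mean $\bar X_m$ and $\theta$ is $\mu=\mathbb EX$. Let $\mathcal P$ be the set of laws on $\mathbb R^D$ with $\mathbb E|X-\mu|^{2s+4}\le1$, and define the worst case bias
$$b(C)=\sup_{f\in\mathcal H^s}\ \sup_{P\in\mathcal P}\big|\mathbb E_P\hat f_C-f(\mu)\big|.$$
Let $b_{\rm bin}(C)$ be the same quantity with $D=1$ and $P$ restricted to Bernoulli laws. An example in lower dimension embeds in $\mathbb R^D$. Hence $b(C)$ is nondecreasing in $D$, and $b_{\rm bin}(C)\le b(C)$.

### A. Jackknife with free coefficients

Our main result is stated in terms of the rate
$$\rho(L)=\big[n(1+L/D)\big]^{-s/2}.$$

**Theorem 1.** *For every $s>0$ there is a constant $M_s\ge1$ such that the following holds for all integers $n,D\ge1$ and $r\ge\lceil s\rceil$, and all $M\in[M_s,\infty]$.*

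1. *Over all laws in $\mathcal P$,*
$$\inf_{\|C\|_0\le r,\ \|C\|_1\le M}b(C)\ \asymp_s\ \rho(r\wedge\ln M\wedge\ln n).$$
2. *In the binomial model,*
$$\inf_{\|C\|_1\le M}b_{\rm bin}(C)\ \asymp_s\ \big[n\,(1+\ln(M\wedge n))\big]^{-s/2}.$$

*In particular, $\inf_{C\in\mathbb R^n}b_{\rm bin}(C)\asymp_s(n\ln n)^{-s/2}$ for $n\ge2$.*

Thus resampling alone achieves sample size enlargement. Multiplying the effective sample size by a large factor $N$ takes $\Theta(DN)$ subsample sizes and coefficients of magnitude $e^{\Theta(DN)}$. This quantifies, for the jackknife, the price of bias reduction identified in [14].

The process stops at $N\asymp1+(\ln n)/D$, even if one accepts unlimited variance. In the binomial model some estimator has bias $O(n^{-s})$, but no jackknife comes close. The obstruction is arithmetic. Different subsample sizes evaluate $f$ on different lattices, so very large coefficients cannot cancel.

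*1) The optimal coefficients.* Let
$$\gamma_i=\prod_{1\le i'\le k,\ i'\ne i}\frac{i}{i-i'},\qquad1\le i\le k.$$
These are the traditional coefficients for the sizes $1,\dots,k$. Lagrange interpolation at the points $1/i$, evaluated at $0$, gives
$$\sum_{i=1}^k\gamma_i\,i^{-\nu}=\mathbb 1(\nu=0),\qquad0\le\nu<k.\tag{3}$$

**Construction 1.** Given an integer $N\ge1$, put $h=D+k+1$ and $J=hN$, and assume $kJ\le n$. Let $R_N$ be the polynomial with $R_N(\cos\vartheta)=\sin(N\vartheta)/(N\sin\vartheta)$. Since $R_N^2$ is even, we may define $\beta_j$ and $a_j$ by
$$u^hR_N(\sqrt u)^{2h}=\sum_{j=h}^J\beta_ju^j,\qquad a_j=\frac{\beta_j\,j^{-D/2}}{\sum_{i=h}^J\beta_i\,i^{-D/2}}.$$
With $m_0=\lfloor n/(kJ)\rfloor$, the estimator is
$$\hat f=\sum_{i=1}^k\sum_{j=h}^J\gamma_i\,a_j\,\mathbb U_{ijm_0}[f].$$

**Remark 1 (A positive kernel).** Up to normalization, the Gaussian density of an estimator computed from $j$ blocks is the $j$-th power of the density for one block. A signed combination of these densities is therefore a polynomial in a single Gaussian. We choose a nonnegative, sharply peaked polynomial, modeled on the Jackson kernels [15, Chap. 7]. The $a_j$ may be large and of both signs, yet together they average $f$ against a probability density about $\sqrt N$ times narrower than that of $\hat\theta_n$.

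Viewing the jackknife as extrapolation in the noise variance is an idea found in [16]. We have not optimized the constants in the construction.

The construction uses very little about the sample mean.

**Condition 1 (Normal approximation).** The estimators $\hat\theta_m$ satisfy this condition on a range of $m$, with covariance $\Sigma$ and error $\eta$, if the following holds on that range with $G\sim\mathcal N(0,\Sigma)$.

1. For all $g\in\mathcal G^s$, we have $|\mathbb Eg(\sqrt m(\hat\theta_m-\theta))-\mathbb Eg(G)|\le\eta$.
2. For $1\le j<k$ and each symmetric $j$-linear form $T$ with $\|T\|\le1$, there are numbers $c_\nu$ not depending on $m$ such that
$$\Big|\mathbb E\,T[(\hat\theta_m-\theta)^j]-\sum_{1\le\nu<k}c_\nu m^{-\nu}\Big|\le\eta\,m^{-s/2}.$$

For $s\le1$ the second part is empty, and the first holds with $\eta=\max_mW_1(\sqrt m(\hat\theta_m-\theta),G)^s$. For $s>1$ the second part asks for the textbook bias expansion, but only for polynomials.

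**Theorem 2.** *Suppose Condition 1 holds for $n/(2kN)\le m\le n$. Then for every $f\in\mathcal H^s$, the estimator of Construction 1 satisfies*
$$|\mathbb E\hat f-f(\theta)|\ \lesssim_s\ \Big(\frac{\operatorname{tr}\Sigma}{nN}\Big)^{s/2}+13^J\,\eta\,n^{-s/2}.$$

Suppose $D$ is fixed and $\eta$ decays like any power of $n$. Taking $N$ to be a small multiple of $\ln n$ then gives bias $O((n\ln n)^{-s/2})$. This requires no likelihood, no estimate of $\Sigma$, and no unbiased estimators of polynomials.

*2) Minimax optimality.* Bias dominates when many estimates are added up. Suppose we have $n$ observations from each of $S$ unknown laws $P_1,\dots,P_S\in\mathcal P$, all independent, and wish to estimate $F=S^{-1}\sum_{i=1}^Sf(\mu_i)$.

**Theorem 3.** *Fix $s,\alpha>0$. For all $n,D\ge1$ and $1\le S\le n^\alpha$,*
$$\sup_{f\in\mathcal H^s}\ \inf_{\hat F}\ \sup_{P_1,\dots,P_S}\big(\mathbb E(\hat F-F)^2\big)^{1/2}\ \asymp_{s,\alpha}\ \frac1{\sqrt{nS}}+\rho(\ln S),$$
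*where the infimum is over all estimators. The rate is attained by averaging $S$ jackknife estimators whose coefficients depend only on $n,S,D,s$.*

For Bernoulli data with $D=s=1$, the rate $(n\ln S)^{-1/2}$ is known from the problem of learning a population of parameters. There it is attained by maximum likelihood in a range of $n$ and $S$ [18], following work on moment matching [17]. Piecewise polynomial $f$ in that model are treated in [19], and the Gaussian case with $f(x)=|x|$ in [4]. To our knowledge, the dependence on $D$ in Theorem 3 is new.

The estimator is linear in $f$. For a sum of low-dimensional terms, the relevant $D$ is therefore the dimension of one term. As an example, take the $L_1$ distance between unknown distributions $P,Q$ on $S$ letters, given $n$ i.i.d. pairs from $P\times Q$.

**Corollary 1.** *Let $\epsilon>0$, $n\ge3$ and $n^\epsilon\le S\le n^{1-\epsilon}$. Apply the coefficients of Construction 1, with $s=D=1$ and $N=\lceil(\epsilon\ln n)/36\rceil$, to the plug-in estimator of $\|P-Q\|_1$. The mean squared error is $\lesssim_\epsilon S/(n\ln n)$, uniformly in $P$ and $Q$.*

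This is the minimax rate found in [8], where it is attained by bivariate polynomial approximation on data-dependent regions. The estimator of [8] also covers $n\asymp S/\ln S$, which our argument does not reach.

### B. Jackknife of fixed order

Fix $r$ and $K$, and take sizes $n/K\le n_1<\dots<n_r=n$. The $r$-jackknife of [9] has the nonzero coefficients
$$C_{n_i}=\prod_{j\ne i}\frac{n_i}{n_i-n_j}.\tag{4}$$
Its worst case bias depends on the sizes only through $\|C\|_1$.

**Theorem 4.** *For every $s>0$, every $r$-jackknife satisfies*
$$b_{\rm bin}(C)\ \asymp_{r,s,K}\ n^{-\min\{r,s/2\}}+n^{-s}\|C\|_1.$$
*The upper bound holds for all laws on $\mathbb R^D$ with $|X-\mu|\le1$, with a constant that also depends on $D$.*

So bounded coefficients are not necessary. For $s\le2r$, the exact requirement for bias $O(n^{-s/2})$ is $\|C\|_1\lesssim n^{s/2}$. The delete-$d$ jackknife has $n_i=n-(r-i)d$, so (4) gives $\|C\|_1\asymp(n/d)^{r-1}$ and the following consequence.

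**Corollary 2.** *Let $r\ge2$ and $1\le d\le n/(2r-2)$. The delete-$d$ $r$-jackknife satisfies*
$$b_{\rm bin}\ \asymp_{r,s}\ n^{-\min\{r,s/2\}}+n^{-s}(n/d)^{r-1}.$$
*This has the same order as for an $r$-jackknife with bounded coefficients if and only if $d\gtrsim n^{1-s/(2r-2)}$.*

For instance, the ordinary jackknife ($r=2$) must delete of order $\sqrt n$ observations to handle all Lipschitz functions. The case $d=1$ with integer $s\ge1$ recovers the rates in [9, Theorems 3–5]. Corollary 2 answers the question of [9] on the minimal $d$ for every Hölder class. We do not determine the threshold for each individual $f$, which can be smaller.

Section II proves the results on free coefficients from four main lemmas, and Section III proves Theorem 4. Appendix A states the auxiliary lemmas. Appendices B and C prove the main and the auxiliary lemmas, respectively.

## II. Jackknife with Free Coefficients

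Implicit constants in this section depend only on $s$, and also on $\alpha$ or $\epsilon$ where these appear.

### A. Theorem 2

The first lemma makes Remark 1 precise. Let $\varphi_t$ be the density of $\mathcal N(0,tI_D)$.

**Lemma 1.** *The numbers $a_j$ are well defined, $\sum_j|a_j|\le9^J$, and $\kappa=\sum_ja_j\varphi_{J/j}$ is a probability density. If $Y$ has density $\kappa$, then for every covariance matrix $\Sigma$,*
$$\mathbb E|\Sigma^{1/2}Y|^s\lesssim_s(\operatorname{tr}\Sigma/N)^{s/2}.$$

*Proof of Theorem 2.* Since $m_0\ge n/(2kJ)$, all the sizes $m=ijm_0$ lie in $[n/(2kN),n]$. Take $g$ from (2). The function $m^{s/2}g(\cdot/\sqrt m)$ also belongs to $\mathcal G^s$. Hence Condition 1 gives numbers $c'_\nu$, not depending on $m$, such that
$$\mathbb Ef(\hat\theta_m)=f(\theta)+\sum_{1\le\nu<k}c'_\nu m^{-\nu}+\mathbb Eg(G/\sqrt m)+O(\eta m^{-s/2}).$$
Put $m=ijm_0$, multiply by $\gamma_ia_j$, and sum. By (3) and $\sum_ja_j=1$, the first term gives $f(\theta)$ and the second vanishes.

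For the third term, Lemma 1 shows that for each $i$,
$$\sum_ja_j\,\mathbb Eg\Big(\frac G{\sqrt{ijm_0}}\Big)=\mathbb Eg\Big(\frac{\Sigma^{1/2}Y}{\sqrt{iJm_0}}\Big).$$
Since $|g(x)|\le|x|^s$ and $Jm_0\ge n/(2k)$, this is $O((\operatorname{tr}\Sigma/(nN))^{s/2})$.

The error terms add up to $O(9^JN^{s/2}\eta n^{-s/2})$. Finally, $N^{s/2}\le2^{J/2}$ and $9\sqrt2<13$. ∎

### B. Theorem 1

The converse has three ingredients. First, lattice effects rule out superpolynomial coefficients.

**Lemma 2.** *Every $C\in\mathbb R^n$ satisfies $\|C\|_1\lesssim_sn^2+n^{2s+2}\,b_{\rm bin}(C)$.*

Second, we need two priors that are hard to distinguish. We match moments as in [3], [4], [7], [18], and obtain the dependence on $D$ from a dimension count of the kind used in the theory of widths [15].

**Lemma 3.** *Let $1\le L\le12n$ be an integer. There are $f\in\mathcal H^s$ with $\Delta=\sup|f|\gtrsim_s\rho(L)$ and finitely supported priors $\pi_+,\pi_-$ on $\mathcal P$ such that:*

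1. *$f(\mu)=\pm\Delta$ almost surely under $\pi_\pm$;*
2. *the two marginal laws of $(X_1,\dots,X_n)$ are within total variation distance $2^{-L}$.*

*If $D=1$, the priors are supported on Bernoulli laws.*

Third, a small number of subsample sizes limits the gain, however large the coefficients are.

**Lemma 4.** *If $r\ge1$ and $\|C\|_0\le r$, then $b(C)\gtrsim_s\rho(r)$.*

*Proof of Theorem 1.* **Upper bounds.** Put
$$M_s=\Big(\sum_i|\gamma_i|\Big)^2,\qquad c=\frac{s\wedge1}{36k},\qquad L=r\wedge\ln M\wedge\ln n.$$
If $n<k$, the plug-in rule suffices. Assume $n\ge k$.

Suppose first that $cL<h$, so that $\rho(L)\asymp n^{-s/2}$. We use the jackknife $\sum_i\gamma_i\mathbb U_{i\lfloor n/k\rfloor}[f]$, which satisfies both constraints. By (3) and Lemma 7, the polynomial part of (2) contributes no bias, and the remainder contributes $O(n^{-s/2})$.

Suppose next that $cL\ge h$. We use Construction 1 with $N=\lfloor cL/h\rfloor$. Then $N\gtrsim1+L/D$ and $D,N\le J\le cL$. The constraints hold because
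$$\|C\|_0\le kJ\le r\wedge n,\qquad\|C\|_1\le\sqrt{M_s}\,9^J\le M.$$
By Lemma 7, Condition 1 holds with $\operatorname{tr}\Sigma\le1$ and
$$\eta\lesssim\big(\sqrt D\,(N/n)^{1/5}\big)^{s\wedge1}\lesssim n^{-(s\wedge1)/6}.$$
Also $13^J\le n^{3c}\le n^{(s\wedge1)/12}$. Therefore $13^J\eta\lesssim(\ln n)^{-s/2}\le N^{-s/2}$, and Theorem 2 gives $b(C)\lesssim(nN)^{-s/2}\lesssim\rho(L)$.

Taking $D=1$ and $r\ge\ln n$ gives the upper bound in the second part.

**Lower bounds.** Let $\|C\|_1\le M$. We may assume $b(C)\le1$. By Lemma 2, there is a constant $c_s\ge1$ such that
$$\|C\|_1\le M':=M\wedge c_sn^{2s+2}.$$
Let $L'=\lceil\log_2(2M')\rceil$. Then $L'\lesssim1+\ln(M\wedge n)$, and $L'\le12n$ once $n\ge n_0(s)$.

Apply Lemma 3 with $L'$. Since $|\hat f_C|\le M'\Delta$, the expectations of $\hat f_C$ under the two priors differ by at most $2M'\Delta\,2^{-L'}\le\Delta$. The two targets differ by $2\Delta$. Hence
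$$b(C)\ge\Delta/2\gtrsim\rho(\ln M\wedge\ln n).\tag{5}$$
If $n<n_0$, pad $C$ with zeros to length $n_0$. This leaves the bias unchanged, so (5) for $n_0$ gives $b(C)\gtrsim1$.

For $D=1$ this argument uses only Bernoulli laws. It therefore applies to $b_{\rm bin}$ and proves the second part. Combining (5) with Lemma 4 proves the first. ∎

### C. Theorem 3 and Corollary 1

*Proof of Theorem 3.* For the upper bound, the plug-in rule suffices if $n<k$. Otherwise take the coefficients from the proof of Theorem 1 with $L=\ln(S\wedge n)$, and put $J=0$ in the case $cL<h$. Each of the $S$ estimators has bias $O(\rho(L))=O(\rho(\ln S))$.

For the variance, split $f$ as in (2). By Lemma 8, the polynomial part has standard deviation $O(n^{-1/2})$. By the Minkowski and Jensen inequalities and Lemma 7, the remainder has root mean square at most
$$\sum_m|C_m|\big(\mathbb E|\bar X_m-\mu|^{2s}\big)^{1/2}\lesssim13^Jn^{-s/2}\le S^{1/12}n^{-s/2}.$$
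By independence, the average of the $S$ estimators has standard deviation
$$\lesssim(nS)^{-1/2}+S^{-5/12}n^{-s/2}\lesssim(nS)^{-1/2}+\rho(\ln S).$$

For the lower bound, first let all the $P_i$ be the same Bernoulli law and let $f(x)=\frac12\sin x$. The two-point method with $p=\frac12$ and $p=\frac12+\frac14(nS)^{-1/2}$ gives the term $(nS)^{-1/2}$. This already suffices for bounded $n$.

For large $n$, the integer $L=\lceil\log_2(2S)\rceil$ is at most $12n$. Take $f$ and $\pi_\pm$ from Lemma 3, and draw $P_1,\dots,P_S$ independently, all from $\pi_+$ or all from $\pi_-$. Then $F=\pm\Delta$, and the two laws of the data are within total variation distance $S2^{-L}\le1/2$. Under one of them, any estimator errs by at least $\Delta$ with probability at least $1/4$. Its worst case root mean squared error is thus at least $\Delta/2\gtrsim\rho(\ln S)$. ∎

*Proof of Corollary 1.* Denote a pair by $(X,X')$, and let $\xi_i=\mathbb 1(X=i)-\mathbb 1(X'=i)$. Then
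$$\|P-Q\|_1=\sum_{i=1}^Sf(\mathbb E\xi_i),\qquad f(x)=|x|\wedge1\in\mathcal H^1,$$
and the estimator is the sum of the corresponding jackknives.

We have $\operatorname{Var}\xi_i\le p_i+q_i$ and $|\xi_i-\mathbb E\xi_i|\le2$. By Lemma 6, Condition 1 holds with $\eta\lesssim(\ln n)/\sqrt n$. Since $J=3N$, we have $13^J\lesssim n^{\epsilon/4}$. By Theorem 2, the Cauchy–Schwarz inequality and $S\le n^{1-\epsilon}$, the bias is
$$\lesssim\sum_i\sqrt{\frac{p_i+q_i}{nN}}+\frac{Sn^{\epsilon/4}\ln n}{n}\lesssim\sqrt{\frac S{n\ln n}}.$$

Changing one pair changes the plug-in estimate on a subsample of size $m$ by at most $4/m$, and it affects a fraction $m/n$ of these subsamples. By the Efron–Stein inequality, each subsample average has variance $O(1/n)$. Since $S\ge n^\epsilon$, the standard deviation of the estimator is $\lesssim9^J/\sqrt n\lesssim n^{-\epsilon/4}\sqrt{S/n}$. ∎

## III. Jackknife of Fixed Order

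### A. Theorem 4

We show that $\mathbb Ef(\bar X_m)$ is an analytic function of $m$ up to an error $O(n^{-s})$. Large coefficients amplify only this error. Constants in this section may depend on $r,s,K,D$.

Let $\mathcal D\subset\mathbb C$ be the union of the discs $|z-m|<m/2$ over real $m\in[n_1,n]$. On $\mathcal D$ we have
$$\operatorname{Re}(n/z)\ge2/3,\qquad|n/z|\le2K.\tag{6}$$
Let $u$ be analytic on $\mathcal D$. As observed in [9], the sum $\sum_iC_{n_i}u(n_i)$ is the divided difference of $z^{r-1}u(z)$ at $n_1,\dots,n_r$. By the Hermite–Genocchi formula, its modulus is at most the maximum of $|(z^{r-1}u)^{(r-1)}|/(r-1)!$ on $[n_1,n]$. Cauchy's estimate then gives
$$\Big|\sum_iC_{n_i}u(n_i)\Big|\le3^{r-1}\sup_{\mathcal D}|u|.\tag{7}$$
The same identity shows that $\sum_iC_{n_i}n_i^{-\nu}$ equals $\mathbb 1(\nu=0)$ for $0\le\nu<r$, and equals $(-1)^{r-1}/\prod_in_i$ for $\nu=r$.

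*Proof of Theorem 4.* **Upper bound.** Assume $\mu=0$ and $|X|\le1$, let $\Sigma=\operatorname{Cov}X$, and split $f$ as in (2). By Lemma 7, the expectation of the polynomial part is $f(0)$ plus a bounded combination of the powers $m^{-\nu}$, $1\le\nu<k$. The powers with $\nu<r$ cancel, and the others contribute $O(n^{-r})$ by (7). It remains to treat $g$.

Let $c_0\in(0,1)$ be a small constant. Let $w$ be a real even Schwartz function whose Fourier transform $\hat w$ equals $1$ near the origin and is supported in $|\omega|\le c_0$. Put $w_n=n^Dw(n\,\cdot)$. The function $w$ has integral one, and its moments of positive degree vanish. So Taylor's formula and (1) give
$$\sup|g*w_n-g|\lesssim n^{-s}.\tag{8}$$

For $\zeta\in\mathbb C^D$ with $|\zeta|\le1/2$, let $\psi(\zeta)=\log\mathbb Ee^{\mathrm i\zeta\cdot X}$. We have $|\zeta\cdot X|\le|\zeta|$ and $\mathbb E|\zeta\cdot X|^2=|\Sigma^{1/2}\zeta|^2$. Expanding the exponential and the logarithm shows that $\psi$ is analytic and
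$$\psi(\zeta)=-\tfrac12\zeta^{\mathsf T}\Sigma\zeta+O\big(|\zeta|\,|\Sigma^{1/2}\zeta|^2\big),\tag{9}$$
with an absolute constant.

Put $A=(\Sigma/n+I/n^2)^{-1/2}$. Then $\|A\|\le n$, $\|\Sigma^{1/2}A\|\le\sqrt n$ and $\|A^{-1}\|\le\sqrt{2/n}$. For $z\in\mathcal D$ and $t\in\mathbb R^D$, define
$$\Xi_z(t)=\hat w(At/n)\exp\big(z\,\psi(At/z)\big),$$
with the value zero when $|At|>c_0n$. Let $\kappa_z$ be its inverse Fourier transform. For an integer $m$, the function $\Xi_m$ is the Fourier transform of the image under $A$ of the signed measure $\operatorname{Law}(\bar X_m)*w_n$. Consequently
$$\mathbb E(g*w_n)(\bar X_m)=u(m),\qquad u(z):=\int g(A^{-1}y)\,\kappa_z(y)\,dy.\tag{10}$$

We now bound $\Xi_z$. Take a real $t$ with $|At|\le c_0n$ and a complex $t'$ with $|t'|\le c_0$. Put $a=|\Sigma^{1/2}At|/\sqrt n$, so that
$$a^2=|t|^2-|At|^2/n^2\ge|t|^2-1.$$
The point $\zeta=A(t+t')/z$ satisfies $|\zeta|\le4Kc_0$. If $c_0$ is small enough, (6) and (9) give
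$$\operatorname{Re}\big(z\psi(\zeta)\big)\le-\frac{a^2}3+K(2a+1)+O\big(K^2c_0(a+1)^2\big)\le-\frac{|t|^2}4+O(1).$$

By Cauchy's estimate in $t'$ and the bound $\|A/n\|\le1$, each fixed derivative of $\Xi_z$ is $O(e^{-|t|^2/4})$, uniformly in $z$ and in the law of $X$. Integration by parts then gives $|\kappa_z(y)|\lesssim(1+|y|)^{-D-s-1}$. Since $|g(A^{-1}y)|\le(2/n)^{s/2}|y|^s$, the function $u$ is analytic on $\mathcal D$ and $|u|\lesssim n^{-s/2}$ there. Combining (7), (8) and (10),
$$\Big|\sum_iC_{n_i}\mathbb Eg(\bar X_{n_i})\Big|\lesssim n^{-s/2}+n^{-s}\|C\|_1.$$

**Lower bound.** For bounded $n$ the claim follows from the second part of Theorem 1. So let $n$ be large, and in particular $n_1\ge2$. We use three test functions, scaled into $\mathcal H^s$ by Lemma 5.

*The term $n^{-s}\|C\|_1$.* The beta integral gives, for any $f$,
$$\int_0^1\mathbb E_pf(\hat p_m)\,dp=\frac1{m+1}\sum_{j=0}^mf(j/m).\tag{11}$$
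Take $f(x)=\cos(2\pi n_ix)-\cos(2\pi x)$, which has integral zero. For $m\ge2$, the right side of (11) is $\frac m{m+1}\mathbb 1(m\mid n_i)$. Integrating the bias over $p$ therefore gives
$$\Big|\sum_{j:\ n_j\mid n_i}\frac{n_j}{n_j+1}\,C_{n_j}\Big|\lesssim n^s\,b_{\rm bin}(C).$$
This system is triangular, so induction on $i$ yields $\|C\|_1\lesssim n^sb_{\rm bin}(C)$.

*The term $n^{-s/2}$.* Take $p=1/2$ and $f(x)=\cos(\lambda\sqrt n\,(2x-1))$. Then $\mathbb E_pf(\hat p_m)=u(m)$, where on $\mathcal D$
$$u(z)=\exp\big(z\log\cos(\lambda\sqrt n/z)\big)=\exp\Big(-\frac{\lambda^2n}{2z}+O\Big(\frac{\lambda^4}n\Big)\Big).$$
For fixed $\lambda$ and large $n$, (6) gives $|u|\le2e^{-\lambda^2/3}$. By (7), a large constant $\lambda$ makes $|\mathbb E_p\hat f_C|\le1/2$, while $f(p)=1$. Thus $b_{\rm bin}(C)\gtrsim n^{-s/2}$.

*The term $n^{-r}$.* Take a smooth compactly supported $f$ equal to $x^{r+1}$ on $[0,1]$. By the moment–cumulant formula, $\mathbb E_pf(\hat p_m)$ is a polynomial in $1/m$ of degree at most $r$ with constant term $f(p)$. Its coefficient of $m^{-r}$ is the $(r+1)$-th Bernoulli cumulant. That cumulant is $p+O(p^2)$, so it is nonzero for some fixed $p$. Up to sign, the bias equals this cumulant divided by $\prod_in_i\le n^r$. ∎

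## Appendix A: Auxiliary Lemmas

**Lemma 5.** *If $\|\Phi^{(j)}(x)\|\le B$ for all $x$ and $0\le j\le k$, and $0<\delta\le1$, then $\delta^s\Phi(\cdot/\delta)/(2B)\in\mathcal H^s$.*

We often apply this to the bump $\chi(x)=\chi_0(|x|^2)$. Here $\chi_0:\mathbb R\to[0,1]$ is a fixed smooth function with $\chi_0(0)=1$ that vanishes on $[1,\infty)$. By the chain rule, $\|\chi^{(j)}\|\lesssim_j1$ independently of $D$.

**Lemma 6** (Eldan, Mikulincer and Zhai [20, Theorem 1]). *Let $X_1,X_2,\dots$ be i.i.d. in $\mathbb R^D$ with mean zero, covariance $\Sigma$, and $|X_i|\le\beta$. Then*
$$W_2\big(\sqrt m\bar X_m,\ \mathcal N(0,\Sigma)\big)\le\beta\sqrt{D(32+2\log_2m)/m}.$$

**Lemma 7.** *Let $P\in\mathcal P$ have covariance $\Sigma$, and put $Z_m=\sqrt m(\bar X_m-\mu)$ and $G\sim\mathcal N(0,\Sigma)$.*

1. *$\mathbb E|Z_m|^{2s}\lesssim_s1$.*
2. *For every $g\in\mathcal G^s$, we have $|\mathbb Eg(Z_m)-\mathbb Eg(G)|\lesssim_s(\sqrt D\,m^{-1/5})^{s\wedge1}$.*
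3. *For $1\le j<k$ and every $j$-linear form with $\|T\|\le1$, the expectation $\mathbb E\,T[(\bar X_m-\mu)^j]$ is a polynomial in $1/m$ of degree less than $j$. It has no constant term, and its coefficients are $O_s(1)$.*

**Lemma 8.** *Let $P\in\mathcal P$ and $n\ge k$, and suppose $\sum_mC_mm^{-\nu}=\mathbb 1(\nu=0)$ for $0\le\nu<k$. Let $f(x)=T[(x-\mu)^j]$, where $1\le j<k$ and $T$ is symmetric with $\|T\|\le1$. Then $\mathbb E\hat f_C^2\le1/n$.*

The last lemma is an elementary estimate of the type studied by Turán [21].

**Lemma 9.** *Let $E(\lambda)=\sum_{i=1}^rc_ie^{-\lambda z_i}$ with distinct real $z_i\ge1$. Then for all $\lambda\ge0$,*
$$|E(\lambda)|\le(4e)^r\,e^{-\lambda/2}\max_{[0,r]}|E|.$$

## Appendix B: Proofs of Main Lemmas

### A. Proof of Lemma 1

The function $\sum_j\beta_je^{-j|y|^2/(2J)}$ is nonnegative and equals $1$ at the origin. Its integral $(2\pi J)^{D/2}\sum_j\beta_jj^{-D/2}$ is therefore positive. Dividing the function by this integral gives exactly $\kappa$.

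The variable $\xi=|Y|/\sqrt{2J}$ has density $x^{D-1}v(x)^{2h}/I_0$ on $(0,\infty)$. Here $I_0$ is the normalizing constant and
$$v(x)=\cos\vartheta\,\frac{\sin N\vartheta}{N\sin\vartheta},\qquad\cos\vartheta=e^{-x^2/2},\quad0<\vartheta<\frac\pi2.$$
Since $\tan^2\vartheta=e^{x^2}-1\ge x^2$, we have $|v(x)|\le1/(Nx)$.

Since $\cos\vartheta\le e^{-\vartheta^2/2}$, we also have $\vartheta\le x$. For $x\le1/N$ this gives $v(x)\ge e^{-1/2}\sin1>1/2$. Hence
$$I_0\ge4^{-h}N^{-D}/D.\tag{12}$$
Put $t=k+1$, so that $h=D+t$ and $t\ge\max\{s,2\}$. Then
$$\mathbb E(N\xi)^t\le4^t+\frac1{I_0}\int_{4/N}^\infty(Nx)^{t-2h}x^{D-1}\,dx=4^t+\frac{4^{-h}N^{-D}}{hI_0}\le4^t+1.$$
It follows that $\mathbb E|Y|^t\lesssim_s(J/N^2)^{t/2}\lesssim_s(D/N)^{t/2}$.

The direction $Y/|Y|$ is uniform and independent of $|Y|$. The same is true of a standard Gaussian vector $G_0$. Therefore
$$\mathbb E|\Sigma^{1/2}Y|^t=\mathbb E|Y|^t\cdot\frac{\mathbb E|\Sigma^{1/2}G_0|^t}{\mathbb E|G_0|^t}\lesssim_s\Big(\frac DN\Big)^{t/2}\Big(\frac{\operatorname{tr}\Sigma}D\Big)^{t/2}.$$
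Here we used Minkowski's inequality in an eigenbasis of $\Sigma$ for the numerator, and Jensen's inequality for the denominator. The moment of order $s\le t$ follows.

Finally, integrating in polar coordinates,
$$a_j=\frac{\beta_j}{I_0}\int_0^\infty x^{D-1}e^{-jx^2}\,dx=\frac{\beta_j\,\Gamma(D/2+1)}{I_0\,D\,j^{D/2}}.$$
We have $\Gamma(D/2+1)\le\sqrt{D!}\le j^{D/2}$, so (12) gives $|a_j|\le4^hN^D|\beta_j|$.

The polynomial $NR_N$ is the Chebyshev polynomial of the second kind of degree $N-1$. By the three-term recurrence, the absolute values of its coefficients sum to at most $3^{N-1}$. Thus
$$\sum_j|a_j|\le4^hN^D\big(3^{N-1}/N\big)^{2h}\le9^J.\qquad∎$$

### B. Proof of Lemma 2

Fix $m\le n$ and let $f(x)=\chi(n^2(x-1/m))$. Any other fraction with denominator at most $n$ is at distance at least $n^{-2}$ from $1/m$, so $f$ vanishes there. By (11),
$$\int_0^1\mathbb E_p\hat f_C\,dp=B_m:=\sum_{j\le n/m}\frac{C_{jm}}{jm+1}.$$
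Lemma 5 and $0\le f\le1$ give $|B_m|\lesssim_s1+n^{2s}b_{\rm bin}(C)$.

With $\mu_{\rm M}$ denoting the Möbius function, inversion gives
$$\frac{C_m}{m+1}=\sum_{j\le n/m}\mu_{\rm M}(j)\,B_{jm}.$$
Hence $|C_m|\le2n\max_{m'}|B_{m'}|$. Summing over $m$ proves the lemma. ∎

### C. Proof of Lemma 3

Replacing $D$ by $D\wedge L$, we may assume $D\le L$. It then suffices to obtain $\Delta\gtrsim_s(D/(nL))^{s/2}$.

Let $R=\sqrt{L/(12n)}\le1$. For $t\in\mathbb R^D$ with $|t|\le R$, let $P_t$ be the law of $D^{-1/2}(\xi_1,\dots,\xi_D)$, where the $\xi_j\sim\mathsf{Bern}((1+t_j)/2)$ are independent. Then $P_t\in\mathcal P$, and its mean is $\mu_t=(\mathbf 1+t)/(2\sqrt D)$.

*The priors.* Take a maximal subset of the ball $|t|\le R$ with pairwise distances at least $RD/(6L)$. By comparing volumes, it has at least $(6L/D)^D$ points. The polynomials of degree at most $L$ form a space of dimension
$$\binom{L+D}D\le(2eL/D)^D<(6L/D)^D.$$
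So some nonzero signed measure on this set annihilates all of them. Its total mass is zero. After scaling, it equals $\pi_+-\pi_-$ for two probability measures with disjoint supports.

*The function.* The corresponding means are at least $2\delta$ apart, where
$$\delta=\frac{R\sqrt D}{24L}\asymp\sqrt{\frac D{nL}}.$$
Let
$$f(x)=c_s\delta^s\sum_t\pm\chi\big((x-\mu_t)/\delta\big),$$
where the sum runs over both supports and the sign is that of the prior containing $t$. The bumps do not overlap, so Lemma 5 gives $f\in\mathcal H^s$ for a suitable $c_s>0$. The first assertion holds with $\Delta=c_s\delta^s$.

*The total variation distance.* Let $\Lambda_t$ be the density of $P_t^{\otimes n}$ with respect to $P_0^{\otimes n}$. Then
$$\mathbb E_0[\Lambda_t\Lambda_{t'}]=\prod_{j=1}^D(1+t_jt'_j)^n.$$
The part of this polynomial that is homogeneous of degree $\nu$ in $t$ has modulus at most
$$\frac{(n\sum_j|t_jt'_j|)^\nu}{\nu!}\le\frac{(L/12)^\nu}{\nu!}.$$
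For $\nu>L$ this is at most $(e/12)^\nu\le4^{-\nu}$. The parts with $\nu\le L$ are annihilated by $\pi_+-\pi_-$. By the Cauchy–Schwarz inequality, the total variation distance $V$ between the marginals satisfies
$$(2V)^2\le\mathbb E_0\Big(\int\Lambda_t\,d(\pi_+-\pi_-)\Big)^2\le4\sum_{\nu>L}4^{-\nu}.$$
Thus $V\le2^{-L}$. ∎

### D. Proof of Lemma 4

We may assume $D\le r$, by lowering the dimension, and also $b(C)\le n^{-s/2}$. It suffices to show $b(C)\gtrsim_s(D/(nr))^{s/2}$.

By Jensen's inequality, there is $\sigma>0$ depending only on $s$ such that $\mathcal N(0,\sigma^2I_D/D)\in\mathcal P$ in every dimension. Put
$$E(\lambda)=\sum_mC_me^{-\lambda n/m}.$$
Under this Gaussian law, the jackknife of $\cos(\omega\cdot x)$ has expectation $E(\lambda_\omega)$, where $\lambda_\omega=\sigma^2|\omega|^2/(2nD)$.

Using this in dimension one together with Lemma 5, we obtain
$$|E(\lambda)-1|\le2b(C)\big(1+\sqrt{2n\lambda}/\sigma\big)^s\lesssim_sr^{s/2},\qquad0\le\lambda\le r.$$
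By Lemma 9, there is $B\ge1$ depending only on $s$ such that
$$|E(\lambda)|\le B^re^{-\lambda/2},\qquad\lambda\ge0.\tag{13}$$

So the jackknife suppresses high frequencies. We test it in dimension $D$ on a bump with its low frequencies removed. Let $\delta^2=cD/(nr)$ with a small $c\in(0,1)$, and write
$$\chi(x/\delta)=(2\pi)^{-D}\int H(\omega)\cos(\omega\cdot x)\,d\omega.$$
Then $|H|\le V_D\delta^D$, where $V_D\le(2\pi e/D)^{D/2}$ is the volume of the unit ball.

Let $u$ be the contribution of the frequencies $|\omega|\le\Omega:=D/(e^2\delta)$. For every $j\ge0$,
$$\|u^{(j)}\|\le(2\pi)^{-D}V_D^2(\delta\Omega)^D\,\Omega^j\le e^{-D}\Omega^j\le j!\,\delta^{-j}.$$
Put $f=\chi(\cdot/\delta)-u$. Then $f(0)\ge1-e^{-1}>1/2$, and $c_s\delta^sf\in\mathcal H^s$ by Lemma 5.

For $|\omega|>\Omega$ we have $\lambda_\omega\ge\sigma^2r/(2e^4c)$. Hence, by (13),
$$|\mathbb E\hat f_C|\le B^re^{-\sigma^2r/(8e^4c)}\,\frac{V_D\delta^D}{(2\pi)^D}\int e^{-\lambda_\omega/4}\,d\omega\le B^re^{-\sigma^2r/(8e^4c)}\Big(\frac{4en\delta^2}{\sigma^2}\Big)^{D/2}.$$
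Since $n\delta^2\le c$, a small $c$ depending only on $s$ makes the right side at most $1/4$. Thus $b(C)\ge c_s\delta^s/4$. ∎

## Appendix C: Proofs of Auxiliary Lemmas

### A. Proof of Lemma 5

For $j<k$, the $j$-th derivative of $\delta^s\Phi(\cdot/\delta)$ has norm at most $B\delta^{s-j}\le B$. The increment of the derivative of order $k-1$ between $x$ and $y$ has norm at most
$$B\delta^{s-k+1}\min\{2,|x-y|/\delta\}\le2B|x-y|^{s-k+1}.\qquad∎$$

### B. Proof of Lemma 7

Assume $\mu=0$. With $t=2s+4$, symmetrization and the Khintchine–Kahane inequality give
$$\mathbb E|Z_m|^t\lesssim_t\mathbb E\Big(\frac1m\sum_i|X_i|^2\Big)^{t/2}\le1.$$
This proves the first part.

For the second part, let $\tau=m^{1/4}$. Let $X'$ be $X\mathbb 1(|X|\le\tau)$ minus its mean, and let $X''=X-X'$. Then $|X'|\le2\tau$ and $\mathbb E|X''|^2\le\tau^{-2}$. Write $G=G'+G''$, where $(G',G'')$ is centered Gaussian with the covariance of $(X',X'')$. The triangle inequality and Lemma 6 give
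$$W_2(Z_m,G)\le\frac2\tau+2\tau\sqrt{\frac{D(32+2\log_2m)}m}\lesssim\sqrt D\,m^{-1/5}.$$
If $s\le1$, the claim follows from $|g(x)-g(y)|\le|x-y|^s$ and Jensen's inequality. If $s>1$, we use
$$|g(x)-g(y)|\le|x-y|\big(|x|^{s-1}+|y|^{s-1}\big).$$
The claim then follows from the Cauchy–Schwarz inequality, the first part, and $\mathbb E|G|^{2s}\lesssim_s1$.

For the third part, expand $T[\bar X_m^j]$ and group the index tuples by their pattern of coincidences. A pattern with $t$ distinct indices contributes $(m)_t/m^j$ times an expectation of modulus at most one, where $(m)_t=m(m-1)\cdots(m-t+1)$. This factor is a polynomial in $1/m$ of degree less than $j$, with constant term $\mathbb 1(t=j)$. When $t=j$, the expectation is zero. ∎

### C. Proof of Lemma 8

Assume $\mu=0$. A uniformly chosen subsample of size $m$ contains $t$ given indices with probability $(m)_t/(n)_t$. Therefore
$$\mathbb U_m[f]=\sum_{i_1,\dots,i_j}\frac{(m)_t}{m^j\,(n)_t}\,T[X_{i_1},\dots,X_{i_j}],$$
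where $t$ is the number of distinct indices in the tuple. Summing against $C_m$ extracts the constant term of $(m)_t/m^j$ as a polynomial in $1/m$. Hence
$$\hat f_C=\binom nj^{-1}\sum_{i_1<\dots<i_j}T[X_{i_1},\dots,X_{i_j}].$$
The summands are orthogonal and have second moments at most one. So $\mathbb E\hat f_C^2\le\binom nj^{-1}\le1/n$. ∎

### D. Proof of Lemma 9

Write $\lambda=\lambda_0+\nu$ with $\lambda_0\in[0,1)$ and $\nu$ an integer, and put $w_i=e^{1-z_i}\in(0,1]$. Define a linear functional on polynomials by $\Lambda(q)=\sum_ic_iw_i^{\lambda_0}q(w_i)$. Then
$$\Lambda(w^j)=e^{\lambda_0+j}E(\lambda_0+j).$$
For $j<r$, this has modulus at most $B:=e^r\max_{[0,r]}|E|$.

By Newton's interpolation formula, $w^\nu$ agrees at the nodes $w_1,\dots,w_r$ with $\sum_{j<r}d_j\prod_{i\le j}(w-w_i)$. The mean value theorem for divided differences gives $0\le d_j\le\binom\nu j$. The absolute values of the coefficients of the $j$-th product sum to at most $2^j$. Therefore
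$$e^\lambda|E(\lambda)|=|\Lambda(w^\nu)|\le B\sum_{j<r}\binom\nu j2^j\le4^rB\,(3/2)^\nu\le4^rB\,e^{\lambda/2}.\qquad∎$$
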